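# How Much Can a Stein Kernel Steer? Exact Regret Rates for Discrepancy-Directed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

STEERING (Chakraborty et al., 2023) modifies information-directed sampling (IDS) by replacing mutual information with a kernelized Stein discrepancy (KSD) between a sampled model and the true one. It leaves the choice of kernel open. We determine, up to logarithms, the best worst-case Bayesian regret that any choice can give. Consider a tabular MDP with $S$ states, $A$ actions and horizon $H$, played for a large number $K$ of episodes. Let the gain be averaged over $J$ sampled models, and put $\kappa=\min\{J,SA\}$. The best Stein kernel has regret $\tilde\Theta(H^2S\sqrt{\kappa AK})$, and the best discrepancy of any kind has regret $\tilde\Theta(HS\sqrt{\kappa AK})$. The Stein form therefore costs a factor of $H$, and averaging over more samples increases the regret. The kernel originally proposed has linear worst-case regret. We also find the exact rate of IDS with mutual information, and show that the $\sqrt{H^4S^3A^2K}$ bound of Hao and Lattimore (2022) is tight.

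## 1 Introduction

Information-directed sampling chooses the policy with the smallest ratio of squared regret to information gain (Russo and Van Roy, 2018). Hao and Lattimore (2022) proved a prior-free regret bound for its *vanilla* form, in which the gain is the mutual information between the environment and the next trajectory.

Mutual information is hard to estimate. Chakraborty et al. (2023) replace it with a KSD between sampled and true transition probabilities, which can be estimated from pairs of observed transitions. They state a regret bound of $\tilde O(\sqrt{H^4S^3A^2K})$, argue that suitable kernels improve it, and leave kernel design for later work. Since every Stein operator and base kernel gives a different algorithm, we ask:

*What is the smallest regret that any Stein kernel can guarantee, and can any discrepancy between models beat mutual information?*

We answer with matching upper and lower bounds. The table gives the worst-case rates for time-homogeneous MDPs, under the size conditions of Theorem 4.5 and for $K\ge H^2S^4A^2$.

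| Gain | Bayesian regret | Attained by |
|---|---|---|
| Discrete KSD of STEERING | $\Theta(HK)$ | |
| Best KSD | $\tilde\Theta(H^2S\sqrt{\kappa AK})$ | Squared Euclidean distance |
| Best discrepancy | $\tilde\Theta(HS\sqrt{\kappa AK})$ | Squared Hellinger distance, capped per episode if $H>S$ |
| Mutual information | $\tilde\Theta(H\sqrt{S^3A^2K})$ | |

**Contributions.**

▷ We prove lower bounds for every discrepancy, with no assumption of symmetry, continuity or convexity. A stronger bound holds for every Stein kernel, however it depends on the sampled model.

▷ We prove matching upper bounds for arbitrary priors. With one sampled model, the Hellinger gain beats mutual information by a factor of $\sqrt{SA}$.

▷ We show that the Hao–Lattimore bound is tight in all four parameters. To our knowledge, no lower bound above the minimax rate was known for their algorithm.

Appendix A discusses related work and the origin of the techniques.

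## 2 Problem Formulation

We consider an episodic MDP with a fixed initial state $s_1$ and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. A model $M$ assigns to each state-action pair $x$ a probability mass function (pmf) $P_x^M$ on $\mathcal S$, called a *row*. The true model $M^*$ is drawn from a known prior.

Policies may be randomized and history dependent, so a mixture of policies is a policy. We write $\mathbb P_\pi^M$ for the law of the trajectory $(x_1,\dots,x_H,s_{H+1})$.

**Value function and Bayesian regret.** Let $V_\pi^M=\mathbb E_\pi^M\sum_h r(x_h)$, and let $\pi_M$ be optimal for $M$. Let $\phi_k$ be the posterior before episode $k$, and let $\mathbb E_k$ denote expectation given the past. Define

$$\Delta_k(\pi)=\int\big(V_{\pi_M}^M-V_\pi^M\big)\,\phi_k(dM),\qquad \mathfrak{BR}_K=\sum_{k=1}^K\mathbb E\,\Delta_k(\pi_k).$$

The notation $\tilde O,\tilde\Theta$ hides powers of $\log(SAHK)$.

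**Information-directed sampling.** Vanilla IDS minimizes $\Delta_k(\pi)^2/I_k(\pi)$. Here $I_k(\pi)$ is the mutual information, under $\phi_k$, between $M^*$ and a trajectory of $\pi$.

**Discrepancy-directed sampling.** A *discrepancy* is a measurable function $D(q,p)\in[0,\infty)$ of two pmfs that vanishes exactly when $p=q$. It may depend on $S,A,H,K$ and $J$, but not on the reward or the prior. For a cap $b\in(0,\infty]$, define

$$g(\pi;M',M)=\mathbb E_\pi^M\min\Big\{b,\ \sum_{h=1}^H D\big(P_{x_h}^{M'},P_{x_h}^M\big)\Big\},\qquad G_k(\pi)=\iint g(\pi;M',M)\,\hat\phi_k(dM')\,\phi_k(dM).$$

Here $\hat\phi_k$ is the empirical measure of $J$ independent draws from $\phi_k$, with $\hat\phi_k=\phi_k$ for $J=\infty$. Unless stated otherwise, $b=\infty$. The agent plays

$$\pi_k\in\arg\min_\pi\ \Delta_k(\pi)^2/G_k(\pi), \tag{1}$$

where $0/0=0$. Our results hold for every way of breaking ties.

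When $D$ is a KSD, $G_k$ is the Stein information gain of Chakraborty et al. Their equation (8) averages over the sampled model, which is the case $J=\infty$. Their Algorithm 1 draws one model before optimizing, which suggests $J=1$. We cover both readings. We use the population discrepancy and the exact posterior, and omit their step that discards some observations.

### 2.1 Limitations of the Discrete Stein Discrepancy

STEERING uses the difference operator of Yang et al. (2018). Let $\vee$ be a cyclic permutation of $\mathcal S$, and let $l$ be a strictly positive definite kernel. For a single row, the resulting discrepancy between positive pmfs is

$$\mathrm{DSD}(q,p)=\sum_{y,y'}w_yw_{y'}\,l(y,y'),\qquad w_y=p(\vee y)-p(y)\frac{q(\vee y)}{q(y)}.$$

It is unbounded: keep $p$ uniform and let one entry of $q$ tend to zero. The same holds for its positive powers.

**Proposition 2.1.** *Let $S\ge4$ and $A,H\ge2$. Suppose $D$ is unbounded on pairs of positive pmfs. For all $J$ and $K$, there are a reward and a finitely supported prior, with all transition probabilities positive, for which rule (1) has $\mathfrak{BR}_K\ge(H-1)K/13$.*

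The proof is in Appendix C. It follows that the bound in Theorem 4.4 of Chakraborty et al. cannot hold for rule (1) with DSD under all priors. Their proof restricts attention to samples on which the Stein kernel is bounded, and some such restriction is necessary.

## 3 Proposed Approach and Algorithm

### 3.1 The Class of Kernelized Stein Discrepancies

A Stein operator for $q$ and a base kernel together give a feature map with mean zero under $q$. Its Gram matrix $u_q$ is the Stein kernel. We therefore call a discrepancy a *KSD* if

$$D(q,p)=\sum_{y,y'}p(y)p(y')\,u_q(y,y'),\qquad u_q\succeq0,\quad u_qq=0.$$

The dependence of $u_q$ on $q$ is arbitrary. Equivalently, $D(q,p)=\|p-q\|_q^2$, where $\|v\|_q^2=v^\top u_qv$. This class contains every squared maximum mean discrepancy that separates pmfs.

### 3.2 Two Optimal Discrepancies

The Stein operator $f\mapsto f-\mathbb E_qf$, with the Kronecker base kernel, gives the KSD

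$$D_{\rm E}(q,p)=\|p-q\|_2^2.$$

It needs $q$ to be normalized, which costs nothing in a tabular model. Outside the Stein class, we use the squared Hellinger distance

$$D_{\rm H}(q,p)=1-\sum_y\sqrt{p(y)q(y)}.$$

**Algorithm 1 (discrepancy-directed sampling).** Given $D$, $b$ and $J$, repeat for $k=1,\dots,K$:

1. Draw $J$ models from $\phi_k$ and form $G_k$.
2. Choose $\pi_k$ by (1) and run it for one episode.
3. Update the posterior with the whole trajectory.

## 4 Regret Analysis

We first bound the regret by the total gain. Put $C_0=2SA(1+\lceil\log_2H\rceil)$ and $\kappa_+=\min\{J,C_0\}$.

**Theorem 4.1 (Regret in terms of total gain).** *Suppose $D$ is bounded, $D\le b$, and*

$$\big(V_\pi^{M'}-V_\pi^M\big)^2\le\Gamma\,g(\pi;M',M)\quad\text{for all }\pi,M,M'. \tag{2}$$

*Then, for every prior, Algorithm 1 satisfies*

$$\mathfrak{BR}_K\le\Big(8\kappa_+\Gamma K\sum_{k=1}^K\mathbb E\,G_k(\pi_k)\Big)^{1/2}.$$

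The proof is in Appendix D. The next two lemmas, proved in Appendix E, bound the quantities that appear in it.

**Lemma 4.2.** *Condition (2) holds for $D_{\rm E}$ with $\Gamma=SH^3/4$. It holds for $D_{\rm H}$ and $b\in\{1,\infty\}$ with $\Gamma=24H^2$.*

**Lemma 4.3.** *The total gain $\sum_k\mathbb E\,G_k(\pi_k)$ is $\tilde O(SAH)$ for $D_{\rm E}$. For $D_{\rm H}$, it is $\tilde O(SA(S+H))$ if $b=\infty$ and $\tilde O(S^2A)$ if $b=1$.*

**Theorem 4.4 (Upper bounds).** *Let $\kappa=\min\{J,SA\}$. For every reward and prior:*

*(a) Algorithm 1 with $D_{\rm E}$ has $\mathfrak{BR}_K=\tilde O(H^2S\sqrt{\kappa AK})$.*

*(b) Algorithm 1 with $D_{\rm H}$ and $b=1$ has $\mathfrak{BR}_K=\tilde O(HS\sqrt{\kappa AK})$. If $H\le S$, the same holds for $b=\infty$.*

*(c) Vanilla IDS has $\mathfrak{BR}_K=\tilde O(H\sqrt{S^3A^2K})$.*

The proof is in Appendix F. Our main result shows that none of these rates can be improved. Put

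$$\ell=\lceil\log_AS\rceil+2,\qquad \iota=\log(8SAK),\qquad \kappa_-=\min\{\lceil J/\iota\rceil,SA\}.$$

**Theorem 4.5 (Lower bounds).** *Let $S\ge200$, $A\ge2$, $H\ge4\ell$ and $K\ge1$. For each algorithm below, there are a reward and a finitely supported prior for which the stated bound holds, with a universal constant $c>0$.*

*(a) Algorithm 1 with any discrepancy and any cap has*

$$\mathfrak{BR}_K\ge cH\min\big\{K,\ S\sqrt{\kappa_-AK}\big\}.$$

*(b) Algorithm 1 with any KSD and $b=\infty$ has*

$$\mathfrak{BR}_K\ge cH\min\big\{K/\sqrt S,\ (H/\ell)\,S\sqrt{\kappa_-AK}\big\}.$$

*(c) Vanilla IDS has $\mathfrak{BR}_K\ge cH\min\{K,\sqrt{S^3A^2K}\}$. If rows and rewards may depend on the step, it has*

$$\mathfrak{BR}_K\ge c\min\big\{HK,\sqrt{H^4S^3A^2K}\big\}$$

*for a prior that is independent across steps.*

The proof is in Appendix G. Part (b) matches Theorem 4.4(a) once $K\ge\kappa H^2S^3A$. The last statement of (c) is in the setting of Hao and Lattimore, whose upper bound is $\sqrt{8H^4S^3A^2K\log(SKH)}$.

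**Remark 1 (Proof sketch).** The hard MDP has two wings. One may hide a good action, and the other is a decoy whose transitions do not affect the reward. All policies have the same expected value, so the agent simply maximizes gain. We let $D$ determine the instance: the good action is hidden behind the pair of well-separated rows that $D$ rates as closest. The decoy then looks more informative, and it is built to be learned slowly.

A KSD loses more because it is quadratic. Shrinking a perturbation by a factor of $H$ shrinks the KSD by $H^2$, but the effect on the value is unchanged if the row is used $H$ times.

**Remark 2 (Consequences for STEERING).** For $J=\infty$, the rate $\sqrt{H^4S^3A^2K}$ stated by Chakraborty et al. is exactly the optimum over Stein kernels. Their proposed improvement to $\sqrt{H^4S^2A^2K}$ is then impossible. For $J=1$, the optimum is $\sqrt{H^4S^2AK}$, which is below both.

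**Regularized sampling.** The experiments of Chakraborty et al. minimize $\Delta_k(\pi)-\lambda G_k(\pi)$ in place of the ratio. Our lower bounds hold for this rule with any $\lambda>0$, even one that changes between episodes. Their proofs use only that the agent never plays a policy when another has no larger regret and strictly larger gain. Theorem 4.4(a,b) also holds for a suitably tuned $\lambda$ (Appendix D).

## 5 Conclusions

A discrepancy to one sampled model can direct exploration better than mutual information does. Averaging over $J$ samples gives up this advantage at the rate $\sqrt J$, and requiring the Stein form costs a factor of $H$. Every reward-independent discrepancy stays a factor of $\sqrt S$ above the minimax rate $\tilde\Theta(H\sqrt{SAK})$.

These are worst-case statistical results. We have not addressed the cost of solving (1), or found the best Stein kernel when $K<\kappa H^2S^3A$.

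# Appendix

## A Detailed Context of Related Works

**Minimax regret.** Optimistic methods attain the minimax rate for large $K$ (Azar et al., 2017). Goo and Hong (2026) show that posterior sampling does so in time-inhomogeneous MDPs under arbitrary priors. Our question is how close the IDS rule can come when its gain measures uncertainty about the model.

**Information-directed sampling.** The closest result is the upper bound of Hao and Lattimore (2022). It assumes independence across steps, so it does not cover Theorem 4.4(c). They also study surrogate targets that depend on values, a construction corrected by Moradipari et al. (2023). Our lower bounds do not apply to such targets. Squared Hellinger distance has replaced mutual information before, in Foster et al. (2021) and Neu et al. (2024).

**Irrelevant information.** It is well known that irrelevant uncertainty can distract an agent (Russo and Van Roy, 2018; Burda et al., 2018). Kandemir and Çelikok (2026) prove lower bounds for greedy agents whose bonus is a power of the information gain. They also find a $\sqrt S$ penalty when rewards are chosen adaptively. Our bounds use one fixed reward and cover all discrepancies.

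**Techniques.** Lemma B.1 is a discrete form of classical estimates through the Hellinger process (Jacod and Shiryaev, 2003). An uncapped upper bound appears in Foster et al. (2024). Lemma B.2 adapts the decoupling of Foster et al. (2021) to capped gains. The factor-two consequence of (4) is known from Kirschner et al. (2021). The transfer of confidence sets to posterior samples follows Osband et al. (2013). The hard instances use the trees and waiting state of Domingues et al. (2021) and the paired perturbations of Paninski (2008).

## B Preliminaries: Hellinger Distance and Decoupling

We use the standard facts that $\sqrt{D_{\rm H}}$ is a metric and that $\mathrm{TV}^2\le2D_{\rm H}\le\mathrm{KL}$.

**Lemma B.1.** *Let $d_h=D_{\rm H}(P_{x_h}^{M'},P_{x_h}^M)$ and $B=\min\{1,\sum_hd_h\}$. Put $\psi=\mathbb E_\pi^MB$ and $\eta=D_{\rm H}(\mathbb P_\pi^{M'},\mathbb P_\pi^M)$. Then $\psi/4\le\eta\le12\psi$.*

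*Proof.* Take expectations under the trajectory law of $\pi$ with uniform rows. Let $\mathcal F_h$ be generated by $x_1,\dots,x_{h+1}$, where $x_{H+1}=s_{H+1}$. Let $X_h,X_h'$ be the likelihood ratio martingales of the two models. Put

$$Z_h=\sqrt{X_hX_h'},\qquad U_h=\big(\sqrt{X_h}-\sqrt{X_h'}\big)^2=X_h+X_h'-2Z_h.$$

The sequence $d_h$ is predictable, and $\mathbb E[Z_h\mid\mathcal F_{h-1}]=(1-d_h)Z_{h-1}$. Hence $U_h$ is a submartingale, $\mathbb EU_H=2\eta$, and

$$\eta=1-\mathbb EZ_H=\mathbb E\sum_hZ_{h-1}d_h.$$

For the first inequality, $Z_he^{d_1+\dots+d_h}$ is a supermartingale. So $\mathbb E[Z_H(1+B)]\le1$, that is, $\mathbb E[Z_HB]\le\eta$. Since $X_H\le2Z_H+U_H$, we get $\psi=\mathbb E[X_HB]\le4\eta$.

For the second, let $\sigma$ be the first $h$ with $d_1+\dots+d_h>1$, or $\infty$ if there is none. The weights $w_h=d_h1\{h<\sigma\}+1\{h=\sigma\}$ are predictable and sum to at most $2B$. Also,

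$$\mathbb E\sum_{h\ge\sigma}Z_{h-1}d_h=\mathbb E\sum_{h\ge\sigma}(Z_{h-1}-Z_h)\le\mathbb E[Z_{\sigma-1};\sigma\le H].$$

Thus $\eta\le\mathbb E\sum_hw_hZ_{h-1}$. Pointwise, $Z_h\le X_h+\sqrt{X_hU_h}\le3X_h+U_h/8$, and the last expression is a submartingale. Therefore

$$\eta\le\mathbb E\big[2B(3X_H+U_H/8)\big]\le6\psi+\eta/2.\qquad\blacksquare$$

**Lemma B.2.** *Suppose $D$ is bounded and $D\le b$. Let $\mu$ be a distribution on models, and let $\nu$ be the policy that draws $M'\sim\mu$ and follows $\pi_{M'}$. For every $M$,*

$$\int\sqrt{g(\pi_{M'};M',M)}\,\mu(dM')\le\Big(C_0\int g(\nu;M',M)\,\mu(dM')\Big)^{1/2}.$$

*If $\mu$ is the empirical measure of $J$ models, $C_0$ may be replaced by $J$.*

*Proof.* Let $n_x$ count the visits to $x$ in one episode. For $0\le j\le\lceil\log_2H\rceil$, put $c_\pi(x,j)=\mathbb E_\pi^M\min\{n_x,2^j\}$. Define

$$\omega(\pi)=\sum_{x,j:\ c_\nu(x,j)>0}\frac{c_\pi(x,j)}{c_\nu(x,j)}.$$

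Since $c_\nu$ is the $\mu$-average of $c_{\pi_{M'}}$, we have $\int\omega(\pi_{M'})\,d\mu\le C_0/2$.

Fix $M'$ and write $D_x=D(P_x^{M'},P_x^M)$. When $D_x>0$, let $j_x\ge0$ be least with $2^{j_x}\ge\min\{b/D_x,H\}$. Since $b/D_x\ge1$ and $n_x\le H$,

$$\min\{b,n_xD_x\}\le D_x\min\{n_x,2^{j_x}\}\le2\min\{b,n_xD_x\}.$$

The left inequality gives $g(\pi;M',M)\le\sum_xD_xc_\pi(x,j_x)$. The right one gives $D_xc_\nu(x,j_x)\le2g(\nu;M',M)$ for each $x$. Hence, for $\mu$-almost every $M'$,

$$g(\pi_{M'};M',M)\le2\omega(\pi_{M'})\,g(\nu;M',M).$$

Cauchy–Schwarz proves the first claim. For the second, use $g(\pi_{M'};M',M)\le Jg(\nu;M',M)$ at each atom of $\mu$. ∎

## C Proof of Proposition 2.1

Use four states $s_1,+,-,z$, with reward 1 at $+$ and 0 elsewhere. Put $\rho=1/(100K)$ and $\eta=\rho/(16H^2)$.

A fair coin assigns the rows $(u,v)$ or $(v,u)$ to actions 1 and 2 at $z$. The positive pmfs $u,v$ are chosen below. Every other row jumps to a uniform state with probability $\eta$, and otherwise acts as follows.

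- Action 1 at $s_1$ leads to $+$ if a hidden bit is on, and to $-$ if it is off. The bit is on with probability $1/4$, independently of the coin.
- Other actions at $s_1$ lead to $z$ with probability $\rho$, and otherwise to $+$ or $-$ with equal probability.
- All remaining rows stay in place.

Let $\gamma_0$ be the larger value of $D$ between the two possible rows of $(s_1,1)$. By unboundedness, choose $u,v$ with $\gamma:=D(v,u)\ge D(u,v)$ and $\gamma>16H\gamma_0/\rho$.

Call a jump or a move to $z$ an *accident*. An episode contains one with probability at most $2\rho\le1/50$. Suppose no unknown row has been used, so the posterior equals the prior.

A policy that starts with action 1 has expected value at most $(1/4+1/50)(H-1)$. Its gain is at most $H\gamma_0+\eta H^2\gamma<\rho\gamma/8$.

One of actions 1 and 2 at $z$ has row $v$ with $\hat\phi_k$-probability at least $1/2$. Consider a policy that starts with action 2 and takes this action at $z$. Its expected value is at least $(1/2-1/50)(H-1)$, and its gain is at least $(1-\eta)\rho\gamma/4\ge\rho\gamma/8$. Moving probability from action 1 to this policy improves both regret and gain. So $\pi_k$ never starts with action 1.

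With probability at least $49/50$, no accident occurs in $K$ episodes, and the posterior never changes. Under the prior, the expected optimal value is at least $(5/8-1/50)(H-1)$, while every policy has expected value at most $(1/2+1/50)(H-1)$. Therefore

$$\mathfrak{BR}_K\ge\tfrac{49}{50}\big(\tfrac18-\tfrac1{25}\big)(H-1)K\ge(H-1)K/13.\qquad\blacksquare$$

## D Proof of Theorem 4.1

Fix the past, and drop the index $k$ from $\Delta_k$ and $G_k$. The function $\Delta$ is now fixed, while $G$ and $\pi_k$ depend on the samples. Let $\nu$ be the policy of Lemma B.2 for $\mu=\hat\phi_k$. Since $\mathbb E_k\hat\phi_k=\phi_k$,

$$\bar\Delta:=\mathbb E_k\Delta(\nu)=\mathbb E_k\iint\big(V_{\pi_{M'}}^{M'}-V_{\pi_{M'}}^M\big)\,\hat\phi_k(dM')\,\phi_k(dM).$$

Condition (2), Lemma B.2 and Jensen's inequality give

$$\bar\Delta\le\sqrt{\kappa_+\Gamma}\ \mathbb E_k\sqrt{G(\nu)}. \tag{3}$$

Let $\Delta_*=\min_\pi\Delta(\pi)$. If $\Delta_*=0$, then $\Delta(\pi_k)=0$. Suppose that $\Delta_*>0$. Then $G$ is not identically zero. Otherwise, by (2), almost every posterior model would have the same values as some fixed $M'$, and $\pi_{M'}$ would have zero regret. Hence $G(\pi_k)>0$.

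Both $\Delta$ and $G$ are affine under mixing. Differentiating $2\log\Delta-\log G$ at its minimizer, in the direction of any policy $\pi$, gives

$$1+\frac{G(\pi)}{G(\pi_k)}\le\frac{2\Delta(\pi)}{\Delta(\pi_k)}. \tag{4}$$

In particular, $\Delta(\pi_k)\le2\Delta_*$ and $G(\nu)\le2\Delta(\nu)G(\pi_k)/\Delta_*$. Substituting the second bound into (3) and applying Cauchy–Schwarz yields

$$\bar\Delta^2\le2\kappa_+\Gamma\,\bar\Delta\ \mathbb E_kG(\pi_k)/\Delta_*.$$

Since $\Delta_*\le\bar\Delta$, we conclude that

$$\big(\mathbb E_k\Delta(\pi_k)\big)^2\le4\Delta_*\bar\Delta\le8\kappa_+\Gamma\,\mathbb E_kG(\pi_k).$$

Summing over episodes and applying Cauchy–Schwarz proves the theorem. ∎

For the regularized rule, comparison with $\nu$ and (3) give $\mathbb E_k\Delta(\pi_k)\le\lambda\,\mathbb E_kG(\pi_k)+\kappa_+\Gamma/(4\lambda)$. Tuning $\lambda$ against Lemma 4.3 gives the same rates.

## E Proofs of Lemmas 4.2 and 4.3

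**Proof of Lemma 4.2.** The value difference is at most $H\,\mathrm{TV}(\mathbb P_\pi^{M'},\mathbb P_\pi^M)$. For $D_{\rm H}$, Lemma B.1 gives $\mathrm{TV}^2\le24g$. For $D_{\rm E}$, coupling the trajectories one step at a time gives

$$\mathrm{TV}\le\mathbb E_\pi^M\sum_h\tfrac12\sqrt{S\,D_{\rm E}(P_{x_h}^{M'},P_{x_h}^M)}\le\tfrac12\sqrt{SHg}.\qquad\blacksquare$$

**Proof of Lemma 4.3.** Let $\hat p_t$ be the empirical pmf of $t\le KH$ independent draws from $p$, and put $\alpha=1/(SAK^2H^2)$. We have $\Pr(D(\hat p_t,p)>\beta/t)\le\alpha$ for the following values of $\beta$.

- For $D_{\rm E}$, take $\beta=(1+\sqrt{\log(1/\alpha)})^2$. This follows from $\mathbb E\|\hat p_t-p\|_2\le t^{-1/2}$ and the bounded differences inequality.
- For $D_{\rm H}$, take $\beta=S\log(KH+1)+\log(1/\alpha)$. This follows from the method-of-types bound $\Pr(\mathrm{KL}(\hat p_t\|p)>a)\le(t+1)^Se^{-ta}$.

Let $t_{k,x}$ and $n_{k,x}$ count the visits to $x$ before and during episode $k$. For the analysis, draw $M_k\sim\hat\phi_k$. Then

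$$\mathbb E\,G_k(\pi_k)=\mathbb E\min\Big\{b,\ \sum_xn_{k,x}\,D\big(P_x^{M_k},P_x^{M^*}\big)\Big\}.$$

By a union bound, with probability at least $1-1/(KH)$, every visited row of $M^*$ has discrepancy at most $\beta/t_{k,x}$ from its empirical estimate. The same holds for $M_k$, because it has the same joint law with the past. Since $D\le2$, failures contribute at most 4 to the total gain. Otherwise, since $\sqrt D$ is a metric,

$$D\big(P_x^{M_k},P_x^{M^*}\big)\le\min\{2,\ 4\beta/t_{k,x}\}.$$

Fix $x$. The inequality $\min\{1,a\}\le2\log(1+a)$ and telescoping give

$$\sum_{k:\,t_{k,x}\ge1}\min\{1,\ n_{k,x}/t_{k,x}\}\le2\log(KH).$$

If $b=1$, the pair $x$ therefore contributes at most $1+8\beta\log(KH)$. If $b=\infty$, episodes with $t_{k,x}<H$ contain at most $2H$ visits to $x$ in total, and the others have $n_{k,x}\le t_{k,x}$. The pair then contributes at most $4H+8\beta\log(KH)$. Summing over the $SA$ pairs proves the lemma. ∎

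## F Proof of Theorem 4.4

Parts (a) and (b) follow from Theorem 4.1 and Lemmas 4.2 and 4.3.

For (c), let $G_k$ be the gain for $D_{\rm H}$ with $b=1$ and $J=\infty$. Take $\nu$ as in Appendix D, and put $\bar{\mathbb P}=\int\mathbb P_\nu^M\,\phi_k(dM)$. Lemma B.1 and the triangle inequality give

$$G_k(\nu)\le16\int D_{\rm H}\big(\bar{\mathbb P},\mathbb P_\nu^M\big)\,\phi_k(dM)\le8I_k(\nu).$$

By (3), the information ratio of $\nu$ is at most $192H^2C_0$. The same bound then holds for vanilla IDS.

By the chain rule, $\sum_k\mathbb E\,I_k(\pi_k)$ is the mutual information between $M^*$ and all the data. The transition counts are a sufficient statistic with at most $(KH+1)^{S^2A}$ values. The sum is thus at most $S^2A\log(KH+1)$, and Cauchy–Schwarz proves (c). ∎

## G Proof of Theorem 4.5

### G.1 The two-wing MDP

Put $m=6\lfloor S/66\rfloor\ge18$ and $N=mA$. A *wing* consists of:

- a deterministic tree with root $o$, branching at most $A$, and $m$ leaves, all at depth $d=\lceil\log_Am\rceil\le\ell-2$;
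- $2m$ *outcome states* $(i,\pm)$, for $1\le i\le m$.

The $N$ leaf-action pairs are called *arms*, and using one is a *pull*. The tree needs at most $3m$ states. So two disjoint wings, $s_1$, an absorbing sink and two spare states fit in $\mathcal S$. Fix these states now. All other states are unreachable.

Let $n$ be an integer with $1\le n\le H/(2\ell)$, and let $\epsilon>0$. For $z\in\mathbb R^m$ with $\epsilon\|z\|_\infty\le1$, define in each wing the row

$$p_z(o)=1-\frac1n,\qquad p_z(i,\pm)=\frac{1\pm\epsilon z_i}{2mn}. \tag{5}$$

One wing will be declared *useful* and the other the *decoy*. Their priors are independent. At $s_1$, action 1 leads to the useful root with probability $1/8$. Every other action leads to the decoy root with probability $\rho$. The remaining probability goes to the sink. We call a policy *useful* if it starts with action 1, and a *decoy policy* if it starts with another action.

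**The useful wing.** We will select two rows $p,q$ of the form (5). Independently, each arm is *good*, with row $p$, with probability $1/N$, and otherwise has row $q$. Outcome states are absorbing. They pay 1 where $p(y)>q(y)$, and the rest of the wing pays 0.

Put $\delta=n\,\mathrm{TV}(p,q)$. Given that a pull reaches an outcome state, that state pays with some probability $a$ under $q$, and with probability $a+\delta$ under $p$.

The time of absorption has the same law for all policies and models. Let $T$ be the expected number of steps spent in outcome states, given entry to the wing. At least $n$ pulls fit in the first $H/2$ steps, so $T\ge(1-1/e)H/2\ge H/4$. A return to the root carries no information. Hence, in an episode that starts from the prior, the arms pulled are independent of their true rows.

**Rewards elsewhere.** The state $s_1$ pays 0. The sink and all decoy states pay $T(a+\delta/N)/(H-1)\in[0,1]$. Decoy rows lead only to decoy states or the sink.

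Say that the agent is *trapped* at episode $k$ if it has not yet played action 1 at $s_1$. The posterior on the useful wing is then the prior, and every policy has expected value $T(a+\delta/N)$. A decoy policy earns exactly this in every model. If a good arm exists, an optimal policy earns $T\delta(1-1/N)/8$ more. All policies therefore have the same regret

$$\Delta_k\ge(1-1/e)(1-1/N)\,T\delta/8\ge H\delta/64.$$

A trapped agent thus maximizes gain. It stays trapped if some decoy policy has larger gain than every useful policy. If this holds in all $K$ episodes with probability at least $1/4$, then

$$\mathfrak{BR}_K\ge HK\delta/256. \tag{6}$$

**The gain of a useful policy.** Put

$$\theta=\begin{cases}1,&J\le400\iota,\\ \max\{6/N,\ 2\iota/J\}\le1/6,&J>400\iota.\end{cases}$$

In both cases, $1/\theta$ is at least a constant multiple of $\kappa_-$.

Suppose the agent is trapped. A pull of an arm that is good with $\hat\phi_k$-probability $t$ has expected discrepancy at most

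$$t\,D(p,q)+(1-t)\,D(q,p)/N. \tag{7}$$

A binomial variable satisfies $\Pr(X\ge s)\le2^{-s}$ when $s\ge6\,\mathbb EX$. So, for each arm and episode, $t>\theta$ has probability at most $2^{-2\iota}\le1/(8NK)$. This is trivial when $\theta=1$ or $J=\infty$. The expected number of pulls after entry is at most $n$. Outside an event of probability at most $1/8$, every useful policy therefore satisfies

$$G_k(\pi)\le\frac{n\theta}8\big[D(p,q)+D(q,p)\big] \tag{8}$$

in all trapped episodes.

### G.2 Proof of part (a)

Take $n=1$ and make the decoy outcome states absorbing. Each episode then uses at most one unknown row. We may therefore replace $D$ by $\min\{D,b\}$ and ignore the cap. Set

$$\epsilon=\min\Big\{\frac12,\ \sqrt{\frac{Nm}{128\,\theta K}}\Big\}.$$

For $\xi,\xi'\in\{\pm1\}^m$, call the rows $p_\xi,p_{\xi'}$ of one wing a *far pair* if $\xi$ and $\xi'$ differ in at least $m/8$ places. A far pair has $\delta\ge\epsilon/8$.

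**Two decoys.** Each is determined by $R$ independent fair signs.

- In the *cube decoy*, each arm has row $p_\xi$ for its own uniform $\xi$. Here $R=Nm$.
- In the *paired decoy*, we fix a far pair $u,v$ and group the arms in twos. One sign per group decides which arm has row $u$ and which has $v$. Here $R=N/2$.

In both, the likelihood of an observed outcome depends on a single sign, with likelihood ratio at most $(1+\epsilon)/(1-\epsilon)$. The signs therefore remain independent under the posterior. A pull changes one posterior mean, by at most $\operatorname{artanh}\epsilon\le2\epsilon$.

Let $W_k$ be the average of the squared posterior means. It is a submartingale that starts at zero, and its expected increments are at most $4\rho\epsilon^2/R$. Each choice below satisfies $R/\rho\ge Nm/(4\theta)$. Doob's inequality then gives

$$\Pr\Big(\max_{k\le K}W_k>\frac14\Big)\le\frac{16K\rho\epsilon^2}R\le\frac12. \tag{9}$$

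Suppose $W_k\le1/4$. In the cube decoy, some arm $x$, chosen from the past alone, has posterior means $\mu_i$ with $m^{-1}\sum_i\mu_i^2\le1/4$. For any fixed $\xi'$, its true sign vector $\xi$ differs from $\xi'$ in an expected fraction

$$\tfrac12\Big(1-m^{-1}\sum_i\mu_i\xi_i'\Big)\ge\tfrac14$$

of places. Since this fraction is at most 1,

$$\phi_k\big(p_\xi,p_{\xi'}\text{ form a far pair}\big)\ge1/7\quad\text{for every }\xi'. \tag{10}$$

**Case 1: $\theta<1$.** Let $\gamma>0$ be the minimum of $D(p,q)+D(q,p)$ over the far pairs of both wings. A minimizer determines the useful wing and its rows. Use the cube decoy with $\rho=4\theta$. By (8), useful policies have gain at most $\theta\gamma/8$.

For the arm $x$, let $F(\xi')$ be the posterior mean of $\min\{1,D(p_{\xi'},p_\xi)/\gamma\}$. Now draw $\xi'$ independently from the posterior. By exchangeability, (10) and the definition of $\gamma$, the mean of $F(\xi')$ is at least $1/14$.

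By Hoeffding's inequality, the $\hat\phi_k$-average of $F$ is at least $1/28$, except with probability $e^{-J/392}\le1/(8K)$. The decoy policy that pulls $x$ then has gain at least $\rho\gamma/28=\theta\gamma/7$.

**Case 2: $\theta=1$.** Let $\gamma>0$ be the minimum of $\max\{D(p,q),D(q,p)/N\}$ over the ordered far pairs of both wings. A minimizer again determines the useful wing and its rows. By (7), useful policies have gain at most $\gamma/8$.

If every ordered far pair of the other wing has $D\ge\gamma$, use the cube decoy with $\rho=1$. By (10), pulling $x$ has gain at least $\gamma/7$, whichever models were sampled.

Otherwise, that wing has a far pair with $D(u,v)<\gamma$. Minimality of $\gamma$ forces $D(v,u)\ge N\gamma$. Use the paired decoy with $\rho=2/N$. Some group has a sign whose posterior mean lies in $[-1/2,1/2]$. One of its two arms has row $v$ with $\hat\phi_k$-probability at least $1/2$. The true row of that arm is $u$ with probability at least $1/4$. Pulling it has gain at least $\rho N\gamma/8=\gamma/4$.

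In all cases, the agent stays trapped with probability at least $1-1/2-1/8-1/8=1/4$. Now (6) with $\delta\ge\epsilon/8$ proves (a). ∎

### G.3 Proof of part (b)

Take $n=\lfloor H/(2\ell)\rfloor$ and $L=\lceil\sqrt m\rceil$, and set

$$\epsilon=\min\Big\{\frac1L,\ \frac n{18}\sqrt{\frac{Nm}{\theta K}}\Big\},\qquad \rho=\frac{18\,\theta\epsilon^2}{mn^2}\le1.$$

Write $e_y$ for the point mass at $y$. In each wing, maximize $D(p_z,e_y)$ over $z\in\{1,\dots,L\}^m$ and outcome states $y$. Let $\Lambda>0$ be the larger of the two maxima, and declare its wing the decoy.

**Choosing the useful rows.** Draw $z$ uniformly from $\{1,\dots,L\}^m$. Obtain $z'$ by proposing an independent fair step of $\pm1$ in each coordinate, and rejecting steps that leave the range. The transition matrix is symmetric, so $(z,z')$ is exchangeable.

Given $z$, the increments are independent and have variance at most 1. Their means vanish except in the $B$ coordinates with $z_i\in\{1,L\}$, where they equal $\pm1/2$. As $B$ is binomial with parameters $m$ and $2/L$, we have $\mathbb EB^2\le5m$.

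In the useful wing, put $w_i=e_{(i,+)}-e_{(i,-)}$. Then

$$p_{z'}-p_z=\frac\epsilon{2mn}\sum_i(z_i'-z_i)\,w_i,$$

and the triangle inequality through $p_z$ gives $\|w_i\|_{p_z}\le2\sqrt\Lambda$. Given $z$, this seminorm is fixed and comes from an inner product. Splitting the second moment into variance and squared mean gives

$$\mathbb E\,D(p_z,p_{z'})\le\frac{\Lambda\epsilon^2}{m^2n^2}\Big(m+\frac{\mathbb EB^2}4\Big)\le\frac{9\Lambda\epsilon^2}{4mn^2}.$$

By exchangeability, the same bound holds for $\mathbb E\,D(p_{z'},p_z)$.

Each coordinate moves with probability at least $1/2$. So at least $m/4$ coordinates move with probability at least $1/3$. Some realization $(p,q)=(p_z,p_{z'})$ therefore satisfies

$$\delta\ge\epsilon/8,\qquad D(p,q)+D(q,p)\le\frac{14\Lambda\epsilon^2}{mn^2}.$$

Use these rows. By (8), useful policies have gain strictly below $2\theta\Lambda\epsilon^2/(mn)$.

**The decoy.** Choose a row $u$ of the form (5) and an outcome state $y$ in the decoy wing with $D(u,e_y)=\Lambda$. Let all decoy outcome states lead back to the decoy root. Group the arms in threes. Independently, give each group a uniformly random cyclic shift of the rows $(u,e_y,e_{\rm sink})$.

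Suppose some group has never been pulled. One of its arms has row $u$ with $\hat\phi_k$-probability at least $1/3$. With probability $1/3$, the true row of this arm is $e_y$, and the agent can then pull it $n$ times in one episode. This decoy policy has gain at least

$$\frac{\rho n\Lambda}9=\frac{2\theta\Lambda\epsilon^2}{mn}.$$

So the agent stays trapped as long as (8) holds and an unused group remains.

The first pull in any group leads to the sink with conditional probability $1/3$. Each entry to the decoy thus uses at most three new groups in expectation. By Markov's inequality, all $N/3$ groups are used within $K$ episodes with probability at most $9\rho K/N\le1/2$. The agent stays trapped with probability at least $3/8$, and (6) proves (b). ∎

### G.4 Proof of part (c)

Use the cube decoy of Section G.2, with $n=1$, $\theta=6/N$, $\rho=4\theta$ and the same formula for $\epsilon$. In the useful wing, take $p=p_{\mathbf 1}$ and $q=p_{-\mathbf 1}$, so that $\delta=\epsilon$.

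Only the outcome of the single pull carries information about the model. The mutual information of a policy is therefore the sum of the informations of the arms, each weighted by its probability of being pulled. For a trapped agent, a useful policy has

$$I_k(\pi)\le\frac{\mathrm{KL}(p\|q)}{8N}=\frac\epsilon{8N}\log\frac{1+\epsilon}{1-\epsilon}\le\frac{\epsilon^2}{2N}.$$

Suppose $W_k\le1/4$, and take the arm $x$ from Section G.2. The index $i$ of its outcome is uniform and independent of the model. Given $i$, the outcome is $(i,+)$ with probability $(1+\epsilon\xi_i)/2$. By Pinsker's inequality, the decoy policy that pulls $x$ has

$$I_k(\pi)\ge\frac{\rho\epsilon^2}{2m}\sum_i(1-\mu_i^2)\ge\frac{9\epsilon^2}N.$$

By (9) and (6), $\mathfrak{BR}_K\ge cH\min\{K,\ N\sqrt{mK}\}$. This is the first claim.

If rows and rewards may depend on the step, use the two spare states as waiting states before the roots. The agent may leave its waiting state at any of the steps $2,\dots,\lfloor H/4\rfloor+1$, and must leave at the last of them. Every pull then occurs by step $H/2$. Let useful outcome states pay only at steps after $H/2$, so that $T=\lceil H/2\rceil$ for every departure time.

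An arm is now a triple of a step, a leaf and an action. Each wing has $N=mA\lfloor H/4\rfloor$ arms. Their rows are independent, so the prior is independent across steps. The preceding argument applies with this value of $N$ and proves the second claim. ∎
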